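# On Computationally Efficient Learning of Exponential Families with Unknown Truncation

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how to learn the natural parameter of a truncated exponential family on $\mathbb R^p$, with polynomial statistics of degree $l$, when the truncation set is not known. Apart from Gaussians truncated to a halfspace or an axis-parallel box, earlier methods take time $p^{\mathrm{poly}(1/\alpha)}$ to reach error $\alpha$.

We give an estimator that applies to every set whose boundary lies on an algebraic surface of degree $m$. It uses only singular value decompositions and least squares, and it converges at the parametric rate. For a log-concave family and a set of mass $\gamma$, its sample size and running time are $((m+l)p/\gamma)^{O(m+l)}/\alpha^2$. For convex sets the dependence on $\gamma$ disappears when error is measured in the Fisher norm. A statistical query lower bound shows that the form $p^{\Theta(m)}/\alpha^2$ is optimal.

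For Gaussians, we also recover polynomial threshold sets in polynomial time. For arbitrary convex sets of constant mass, we reduce the $\mathrm{poly}(1/\alpha)$ in the exponent to $\mathrm{polylog}(p/\alpha)$.

## 1 Introduction

Let $x$ be a random vector in $\mathbb R^p$ whose law $\mu$ has density
$$
f(x)\;\propto\;\exp\big(H_{\theta^*}(x)\big)\,\mathbf 1_{\mathcal X}(x),
\qquad H_\theta(x)=\sum_{1\le |a|\le l}\theta_a x^a. \tag{1}
$$
The monomials $x^a$ are the natural statistics, $\theta^*$ is the natural parameter, and $\mathcal X$ is the support. The case $l=2$ includes truncated Gaussians.

Shah, Shah and Wornell (2023) asked for a way to learn truncated exponential families that is efficient both computationally and statistically. Their estimator avoids the partition function. However, it centers the statistics under the uniform distribution on $\mathcal X$, so it needs to know $\mathcal X$. So do maximum likelihood and truncated score matching.

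The rule that decided which observations were recorded is often unavailable. Some restriction on that rule is necessary, because an arbitrary set can imitate a change in $\theta^*$ (Kontonis et al., 2019). Yet even for a Gaussian truncated to an unknown ellipsoid, or to the intersection of two unknown halfspaces, we know of no earlier algorithm that is polynomial in both $p$ and $1/\alpha$. This leads to our question: *can the natural parameter be learned in polynomial time, at the parametric rate, without knowing the support?*

### 1.1 Contributions

#### 1.1.1 Estimator: Tractability, Normality, Finite Sample Guarantees

We answer the question positively for all supports with algebraic boundary of bounded degree. These include all Boolean combinations of a bounded number of polynomial inequalities of bounded degree. The support may be unbounded, non-convex or disconnected.

The estimator finds polynomials $w$ and $u$ that nearly satisfy an integration by parts identity on the data. It then estimates $\partial_iH_{\theta^*}$ by dividing $u$ by $w$.

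The polynomial $w$ plays the role of the boundary equation, and it need not be estimated accurately. Indeed, a piece of the boundary that removes very little mass is almost invisible. We show that *every* pair with small loss has nearly the correct ratio (Theorem 1). This gives error $O(n^{-1/2})$, with no separation condition on the boundary (Theorem 2).

For log-concave families, the bound depends only on the dimension, the degrees and the mass of the support (Corollary 1). For convex supports inside a cube, log-concavity is unnecessary and the bound is polynomial in the norm of $\theta^*$ (Corollary 2).

#### 1.1.2 Support Recovery, Convex Supports, and a Lower Bound

For a Gaussian truncated to a polynomial threshold set, we recover the set as well (Theorem 3). Convex sets can have large or infinite boundary degree, and we treat them with a second algorithm (Theorem 4). The table gives running times for Gaussians with unknown mean and covariance, truncated to an unknown set of constant mass.

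| Support | Kontonis et al. (2019), Lee et al. (2024) | This work |
|---|---|---|
| Polynomial threshold set of degree $m$ | $p^{\mathrm{poly}(m/\alpha)}$ | $(mp)^{O(m)}/\alpha^2$ |
| Intersection of $s$ halfspaces | $p^{\mathrm{poly}(\log s,\,1/\alpha)}$ | $(sp)^{O(s)}/\alpha^2$, or $p^{O(\log^3(sp/\alpha))}$ |
| Any convex set | exponent polynomial in $1/\alpha$ | $p^{O(\sqrt p\,\log^2(p/\alpha))}$ |

Finally, statistical query algorithms need the equivalent of $p^{\Omega(m)}/\alpha^2$ samples (Theorem 5). Thus our dependence on $p$ and $\alpha$ is jointly optimal in that model, up to the constant in the exponent.

### 1.2 Comparison with estimation without computational limits

Kontonis et al. (2019) showed that $\tilde O(V/\alpha+p^2/\alpha^2)$ samples identify a truncated Gaussian when the support has constant mass and belongs to a class of VC dimension $V$. Their estimator searches over the class and is not efficient. Statistically, then, an unknown support affects only a lower-order term.

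The supports in Theorem 5 have $V=O_m(p)$. For statistical query algorithms, an unknown support therefore inflates the leading term by a factor $p^{\Omega(m)}$ once $m$ is large.

### 1.3 Related Works

**Known truncation.** Daskalakis et al. (2018) learn a truncated Gaussian in polynomial time from a membership oracle for a set of constant mass. Lee et al. (2023) extend this to log-concave exponential families. The guarantee of Shah et al. (2023) needs no log-concavity, but it is exponential in the product of the norm bounds on the parameter and the statistic.

**Unknown truncation.** Kontonis et al. (2019) treat Gaussians with diagonal covariance and sets of bounded Gaussian surface area. Lee et al. (2024) treat general Gaussians and a class of exponential families. Both have $\mathrm{poly}(1/\alpha)$ in the exponent. Lee et al. (2024) also obtain fully polynomial time for Gaussians truncated to one halfspace or to an axis-parallel box.

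Diakonikolas et al. (2024) prove a $p^{\mathrm{poly}(1/\alpha)}$ statistical query lower bound for sets whose description grows with $1/\alpha$. Kouridakis et al. (2026) give a polynomial-time algorithm for linear regression with unknown truncation of the scalar response.

**Score-based methods.** Weighted score matching removes boundary terms with a weight that vanishes on a known boundary (Hyvärinen, 2007; Liu et al., 2022). Pabbaraju et al. (2023) and Smedira et al. (2026) analyze score matching for untruncated polynomial families. In our method, the weight is one of the unknowns.

**Reconstruction from exact moments.** Lasserre and Putinar (2015) use Stokes' formula to recover an algebraic boundary from finitely many exact moments. Bréhard et al. (2019) recover both the boundary and a polynomial exponent through a linear system. The linearization behind our loss, and the zero-loss case of Theorem 1, are essentially due to these works. We add a stability bound that is uniform over supports, and its statistical and computational consequences in high dimension.

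### 1.4 Useful notations

Throughout, $p\ge2$, $l,m\ge1$ and $\alpha\in(0,1/2]$. We write $\mathcal P_j$ for the polynomials of degree at most $j$. The Euclidean and $\ell_1$ norms of the coefficient vector of a polynomial $g$ are $\|g\|$ and $\|g\|_1$. We put
$$
H^*=H_{\theta^*},\qquad D=2m+l .
$$
Expectations are under $\mu$ unless indicated, and $\mathbb E_n$ is the average over $n$ independent samples. The letters $C,c$ denote positive constants that may change between occurrences. They are absolute unless stated otherwise. We treat singular value decomposition and linear programming as polynomial-time operations.

### 1.5 Outline

Section 2 states the assumptions, and Section 3 defines the estimator. Section 4 contains the results, and Section 5 concludes. The longer proofs are in the Appendix.

## 2 Problem Formulation

The learner receives independent samples from (1) and the integers $l$ and $m$. It has no other information about $\mathcal X$.

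### 2.1 Support $\mathcal X$

**Assumption 1 (Algebraic support).** For each $i\in[p]$ there is a nonzero $q_i\in\mathcal P_m$ with the following property: $\mathbf 1_{\mathcal X}$ is constant on every segment that is parallel to the $i$-th axis and contains no zero of $q_i$.

We say that $\mathcal X$ has *boundary degree at most $m$* if one nonzero $q\in\mathcal P_m$ vanishes on its whole boundary. This affine-invariant property implies Assumption 1, with $q_i=q$.

### 2.2 Natural parameter and natural statistic

**Assumption 2 (Bounded parameter).** $\|\theta^*\|_2\le r$, where $r\ge1$.

**Assumption 3 (Bounded moments).** $\mathbb E\,x_i^{4D}\le b^{4D}$ for all $i$, where $b\ge1$.

**Assumption 4 (Moment matrix).** $\mathbb E\,g^2\ge\lambda\|g\|^2$ for all $g\in\mathcal P_D$.

Assumption 4 always holds for some $\lambda>0$, because $\mu$ has a density. The estimator does not use $r$, $b$ or $\lambda$. Corollaries 1 and 2 bound all three.

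### 2.3 Examples

1. *Boolean combinations.* Suppose membership in $\mathcal X$ is a function of the signs of nonzero polynomials $g_1,\dots,g_s$. Then the boundary degree is at most $\sum_j\deg g_j$.
2. *Local constraints.* In the same setting, $q_i$ can be the product of only those $g_j$ that involve $x_i$. The number of constraints may then grow with $p$ while $m$ stays fixed. Unknown axis-parallel boxes have $m=2$.

## 3 Loss function

We start from integration by parts.

**Lemma 1.** Under Assumptions 1 and 3, if $g\in\mathcal P_{4m+l-1}$ is divisible by $q_i$, then $\mathbb E[\partial_i g+g\,\partial_iH^*]=0$.

*Proof.* On almost every line parallel to the $i$-th axis, $q_i$ has finitely many zeros. On such a line, $G=g\,e^{H^*}\mathbf 1_{\mathcal X}$ is piecewise smooth. It is also continuous, because the indicator can jump only where $g=0$.

Off these zeros, $G'=(\partial_ig+g\,\partial_iH^*)e^{H^*}\mathbf 1_{\mathcal X}$. By Assumption 3 and Fubini's theorem, $G$ and $G'$ are integrable on almost every line. Hence $\int G'=0$ on almost every line, and integrating over the other coordinates gives the claim. ∎

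Taking $g=q_ih$ for a test polynomial $h$ gives equations that are bilinear in the unknowns $q_i$ and $\theta^*$. They become linear if we treat the product $q_i\,\partial_iH^*$ as a new unknown.

**Definition 1 (The loss function).** For $i\in[p]$, $w\in\mathcal P_m$ and $u\in\mathcal P_{m+l-1}$, let
$$
\mathcal L_{n,i}(w,u)=\sum_{|a|\le 3m+l-1}\Big(\mathbb E_n\big[\partial_i(w\,x^a)+u\,x^a\big]\Big)^2 .
$$
The estimator is computed in two steps:
$$
(\hat w_i,\hat u_i)\in\operatorname*{arg\,min}_{\|w\|^2+\|u\|^2=1}\mathcal L_{n,i}(w,u),
\qquad
\hat\theta_n\in\operatorname*{arg\,min}_{\theta}\sum_{i=1}^p\big\|\hat u_i-\hat w_i\,\partial_iH_\theta\big\|^2. \tag{2}
$$

We can write $\mathcal L_{n,i}(w,u)=\|A_{n,i}z\|_2^2$, where $z$ lists the coefficients of $(w,u)$ and $A_{n,i}$ is a matrix of empirical moments. The first step of (2) finds a least singular vector of $A_{n,i}$. The second is a least squares problem. The total time is $n\,p^{O(D)}$.

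## 4 Analysis and Main results

### 4.1 Stability of the population loss

Let $\mathcal L_i$ and $A_i$ be the population versions of $\mathcal L_{n,i}$ and $A_{n,i}$.

**Theorem 1.** Let Assumptions 1, 3 and 4 hold. Then $\mathcal L_i(q_i,\,q_i\partial_iH^*)=0$. Moreover, every $w\in\mathcal P_m$ and $u\in\mathcal P_{m+l-1}$ satisfy
$$
\|u-w\,\partial_iH^*\|\le\frac{2^D\sqrt{D!}}{\lambda}\,\sqrt{\mathcal L_i(w,u)} .
$$

*Proof.* The first claim is Lemma 1 with $g=q_ix^a$.

For the second, normalize $\|q_i\|=1$ and put
$$
v=u-w\,\partial_iH^*,\qquad h=q_i^2v\in\mathcal P_{3m+l-1}.
$$
Then
$$
\lambda\|q_iv\|^2
\overset{(a)}{\le}\mathbb E[vh]
\overset{(b)}{=}\mathbb E[\partial_i(wh)+uh]
\overset{(c)}{\le}\|h\|\sqrt{\mathcal L_i(w,u)}
\overset{(d)}{\le}2^D\|q_iv\|\sqrt{\mathcal L_i(w,u)} .
$$
Here $(a)$ is Assumption 4, since $vh=(q_iv)^2$. Step $(b)$ is Lemma 1 with $g=wh$, which is divisible by $q_i$ whatever $w$ is. Step $(c)$ expands $h$ in monomials and uses Cauchy–Schwarz. Step $(d)$ is the upper bound in Lemma 2(i) of Appendix A.

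The lower bound in that lemma gives $\|v\|\le\sqrt{D!}\,\|q_iv\|$, which completes the proof. ∎

The bound involves no spectral gap of $A_i$. This matters because the gap can be arbitrarily small when part of the boundary lies in a region of low density.

### 4.2 Finite Sample Guarantees and Normality

**Theorem 2.** Let Assumptions 1–4 hold and let $\delta\in(0,1)$. Then $\|\hat\theta_n-\theta^*\|_2\le\alpha$ with probability at least $1-\delta$, provided
$$
n\ \ge\ (CD)^{2D}\,\frac{p^{2D}\,b^{4D}\,r^2}{\lambda^2\,\alpha^2\,\delta}.
$$
If, in addition, each $A_i$ has a one-dimensional kernel, then $\sqrt n(\hat\theta_n-\theta^*)$ converges to a centered Gaussian.

The proof is in Appendix B. The factor $1/\delta$ can be replaced by $O(\log(2/\delta))$ in the usual way. Run the estimator on that many independent batches, and return an estimate that is close to a majority of the others.

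The next corollary involves no bounds on norms, moments or eigenvalues.

**Corollary 1 (Log-concave families).** Let $\mathcal X$ have boundary degree at most $m$. Suppose $H^*$ is concave on a convex set $K\supseteq\mathcal X$, and that $\nu\propto e^{H^*}\mathbf 1_K$ is a probability measure with $\nu(\mathcal X)\ge\gamma$.

Use half of the samples to standardize the mean and covariance. Apply (2) to the other half, and let $\hat H$ be the resulting exponent. If $n\ge (Dp/\gamma)^{CD}/(\alpha^2\delta)$, then with probability at least $1-\delta$,
$$
\operatorname{Var}_\nu(\hat H-H^*)\le\alpha^2 .
$$

The algorithm does not use $K$. Two choices of $K$ are of particular interest.

- If $K=\mathbb R^p$ and $\nu$ is Gaussian, we learn the untruncated Gaussian to total variation distance $O(\alpha)$.
- If $\mathcal X$ is convex, we may take $K=\mathcal X$ and $\gamma=1$. The error is then the Fisher norm of $\hat\theta_n-\theta^*$ in the truncated family. The bound holds however little of the untruncated mass survives.

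**Corollary 2 (No concavity).** Let $\mathcal X\subseteq[-1,1]^p$ be a convex set that satisfies Assumption 1 and contains an axis-parallel cube of side $2\rho$. Let $\|\theta^*\|_1\le r$, where $r\ge 1$. Then $\|\hat\theta_n-\theta^*\|_2\le\alpha$ with probability at least $1-\delta$, provided $n\ge(Dpr/\rho)^{CD}/(\alpha^2\delta)$.

Corollary 2 covers quadratic families on the cube with bounded coefficients. For these, the bound of Shah et al. (2023) is exponential in $p$ even when the support is known. Both corollaries are proved in Appendix C.

### 4.3 Recovering the support

In the remaining results, $\nu$ is a Gaussian with unknown mean and unknown nonsingular covariance, and $\mu=\nu(\cdot\mid\mathcal X)$.

**Theorem 3.** Let $\mathcal X=\{q>0\}$ for an unknown $q\in\mathcal P_m$, and let $\nu(\mathcal X)\ge\gamma$ for a given $\gamma$. There is an algorithm with time and sample size $(mp/(\gamma\alpha))^{O(m)}$ that outputs a Gaussian $\hat\nu$ and a polynomial $\hat q\in\mathcal P_m$. With probability at least $0.9$,
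$$
d_{TV}(\hat\nu,\nu)\le\alpha
\qquad\text{and}\qquad
\nu\big(\mathcal X\,\triangle\,\{\hat q>0\}\big)\le\alpha .
$$

Once $\nu$ has been estimated, $\hat q$ is the solution of a linear program. See Appendix D.

### 4.4 Arbitrary convex supports

**Theorem 4.** Fix $\gamma>0$, and let $\mathcal X$ be an unknown convex set with $\nu(\mathcal X)\ge\gamma$. There is an algorithm that, with probability at least $0.9$, learns $\nu$ to total variation distance $\alpha$. Its time and sample size are

1. $p^{O(\log^3(sp/\alpha))}$, if $\mathcal X$ is known to be an intersection of at most $s$ halfspaces;
2. $p^{O(\sqrt p\,\log^2(p/\alpha))}$ in general.

The implied constants depend only on $\gamma$.

The algorithm does not try to approximate $\mathcal X$ closely. It finds a region of constant mass that lies almost entirely inside $\mathcal X$, and keeps only the samples in that region. This reduces the problem to one with known truncation. See Appendix E.

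### 4.5 A matching lower bound

A statistical query algorithm with tolerance $\tau$ chooses functions $g:\mathbb R^p\to[-1,1]$ and receives $\mathbb E\,g$ up to error $\tau$. This models an algorithm that uses averages over about $\tau^{-2}$ samples.

**Theorem 5.** For each even $m\ge4$ there are $c,C>0$, depending on $m$, such that the following holds for $\alpha\le c$ and $p\ge C$.

Consider Gaussians with identity covariance truncated to sets $\{q>0\}$ of mass at least $1/2$, with $q\in\mathcal P_m$. Suppose a statistical query algorithm with tolerance $\tau\ge C\alpha\,p^{-m/16}$ estimates the untruncated mean to error $\alpha$, with probability at least $1/2$, on every such instance. Then it makes at least $\tau^2e^{c\sqrt p}$ queries.

This tolerance corresponds to order $p^{m/8}/\alpha^2$ samples. The proof is in Appendix F.

## 5 Conclusion and Remarks

**Conclusion.** An unknown algebraic support does not prevent polynomial-time estimation at the parametric rate. For Gaussians, it raises the required sample size to $p^{\Theta(m)}/\alpha^2$, with the lower bound holding for statistical query algorithms. Both of our parameter estimators work without an accurate estimate of the support.

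**Limitations.** The exponents are large, and we have not optimized them. Theorems 3 and 4 are proved only for Gaussians, and Theorem 4 assumes constant mass.

**Open questions.** The best constant in the exponent $\Theta(m)$ remains unknown. It would also be interesting to learn under an intersection of $s$ halfspaces in time $p^{O(\log s)}/\alpha^2$, and to recover the support for general Boolean combinations.

# Appendix

## A Facts on polynomials and log-concave measures

We use throughout that $\dim\mathcal P_j\le(p+1)^j$.

**Lemma 2.**

(i) If $\deg g+\deg h\le j$, then $(j!)^{-1/2}\|g\|\|h\|\le\|gh\|\le2^{j/2}\|g\|\|h\|$.

(ii) Let $T$ be an affine map whose coefficients are at most $\Lambda\ge1$ in absolute value. Then $\|g\circ T\|\le((p+1)^2\Lambda)^j\|g\|$ for $g\in\mathcal P_j$.

*Proof.* (i) A monomial of degree at most $j$ has at most $2^j$ ordered factorizations into two monomials. Cauchy–Schwarz then gives the upper bound.

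For the lower bound, homogenize $g$ and $h$ with one extra variable. Bombieri's inequality (Beauzamy et al., 1990) states that the norm $[g]^2=\sum_a a!\,g_a^2$ satisfies $[gh]\ge[g][h]$ on homogeneous polynomials. Now use $1\le a!\le j!$.

(ii) We have $\|g\circ T\|_1\le((p+1)\Lambda)^j\|g\|_1$ and $\|g\|_1\le(p+1)^j\|g\|$. ∎

We also use three published facts about a log-concave probability measure $\nu$ on $\mathbb R^p$ with density $f_\nu$.

- **(F1)** For nonzero $g\in\mathcal P_j$ and $\epsilon>0$, $\nu\big(|g|\le\epsilon\|g\|_{L^2(\nu)}\big)\le Cj\epsilon^{1/j}$ (Carbery and Wright, 2001).
- **(F2)** If $\nu$ is isotropic, then $\mathbb E_\nu|x_i|^j\le(Cj)^j$, and $f_\nu(y)\ge e^{-Cp}\sup f_\nu$ whenever $\|y\|_2\le1/9$ (Lovász and Vempala, 2007, Section 5).
- **(F3)** $\operatorname{Var}_\nu(\log f_\nu)\le p$ (see Fradelizi et al., 2016).

If $\mu=\nu(\cdot\mid\mathcal X)$ and $\nu(\mathcal X)\ge\gamma$, then $\mu\le\nu/\gamma$. Fact (F1) therefore gives
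$$
\mathbb E_\mu|g|\ \ge\ (c\gamma/j)^j\,\|g\|_{L^2(\nu)}\qquad\text{for } g\in\mathcal P_j,\ j\ge1. \tag{3}
$$

## B Proof of Theorem 2

**Sampling error.** Let $\tau_i=\|A_{n,i}-A_i\|_F$ and $\tau^2=\sum_i\tau_i^2$. The matrices have at most $2p(p+1)^{2D-2}\le(2p)^{2D}$ entries in total. Each entry is the average of a monomial of degree at most $2D$, times a factor of at most $2D$.

By Hölder's inequality and Assumption 3, each entry has variance at most $4D^2b^{4D}/n$. By Markov's inequality, with probability at least $1-\delta$,
$$
\tau^2\le\frac{4D^2(2p)^{2D}b^{4D}}{n\delta}. \tag{4}
$$

**First step.** By Theorem 1, $A_i$ has a unit null vector $z_i^*$. The unit minimizer $\hat z_i$ in (2) satisfies
$$
\|A_i\hat z_i\|_2\le\|A_{n,i}\hat z_i\|_2+\tau_i\le\|A_{n,i}z_i^*\|_2+\tau_i\le2\tau_i .
$$
Put $\epsilon^2=\sum_i\|\hat u_i-\hat w_i\partial_iH^*\|^2$. Theorem 1 gives
$$
\epsilon\le2^{D+1}\sqrt{D!}\;\tau/\lambda. \tag{5}
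$$
Let $R=2^Dlr$. By (4), (5) and the assumed sample size,
$$
2R\sqrt{D!}\,\epsilon\le\alpha .
$$
In particular, $\epsilon\le1/2$. Since $\|\partial_iH^*\|\le lr$, Lemma 2(i) yields
$$
1\le\|\hat w_i\|+\|\hat u_i\|\le(1+2^{D/2}lr)\|\hat w_i\|+\epsilon\le R\|\hat w_i\|+\tfrac12 .
$$
Thus $\|\hat w_i\|\ge1/(2R)$ for every $i$.

**Second step.** Let $\Delta=H_{\hat\theta_n}-H^*$. The tuple $(\hat w_i\partial_iH_{\hat\theta_n})_i$ is the orthogonal projection of $(\hat u_i)_i$ onto a subspace that contains $(\hat w_i\partial_iH^*)_i$. Hence $\sum_i\|\hat w_i\partial_i\Delta\|^2\le\epsilon^2$.

Since $\Delta$ has no constant term, Lemma 2(i) gives
$$
\|\hat\theta_n-\theta^*\|_2^2\le\sum_i\|\partial_i\Delta\|^2\le4R^2\,D!\,\epsilon^2\le\alpha^2 .
$$

**Normality.** Suppose each kernel is one-dimensional. Then the least eigenvalue of $A_i^\top A_i$ is simple, so its eigenvector is locally a smooth function of the matrix, up to sign.

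The second step of (2) does not depend on these signs. It is smooth wherever all $\hat w_i\neq0$, because its design matrix then has full column rank. So $\hat\theta_n$ is a smooth function of the empirical moments near the true moments, where it takes the value $\theta^*$. The central limit theorem and the delta method finish the proof. ∎

## C Proofs of Corollaries 1 and 2

### C.1 Supporting Lemma

**Lemma 3.** Let $f$ be a probability density with $\int\|x\|_2^2f\le p$. Let $Q\subseteq[-1,1]^p$ be an axis-parallel cube of side $2\rho$, and let $0<t\le1/(2p)$. Suppose
$$
f((1-t)x+ty)\ge c_0f(x)\qquad\text{for all }x\in\mathbb R^p,\ y\in Q .
$$
Then $\int g^2f\ge c_0(t\rho/p)^{Cj}\|g\|^2$ for all $g\in\mathcal P_j$ and $j\ge1$.

*Proof.* For each $y\in Q$, substitute $x\mapsto(1-t)x+ty$ in the integral and use $(1-t)^p\ge1/2$. Averaging over $y$ gives
$$
\int g^2f\ \ge\ \frac{c_0}{2}\,\mathbb E_{x\sim f}\,\mathbb E_{y\sim\mathrm{Unif}(Q)}\;g((1-t)x+ty)^2 .
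$$
With probability at least $3/4$ we have $\|x\|_2\le2\sqrt p$. For such $x$, the inner expectation equals $\mathbb E\,\tilde g(z)^2$. Here $z$ is uniform on $[-1,1]^p$, and $\tilde g(z)=g(x_0+t\rho z)$ for some $x_0$ with $\|x_0\|_2\le2\sqrt p$.

The orthonormal tensor Legendre polynomials of degree at most $j$ have coefficient norm at most $C^j$. Expanding $\tilde g$ in this basis gives $\|\tilde g\|^2\le(Cp)^j\,\mathbb E\,\tilde g(z)^2$. Finally, Lemma 2(ii) gives $\|g\|\le(p/(t\rho))^{Cj}\|\tilde g\|$. ∎

### C.2 Proof of Corollary 2

On $[-1,1]^p$, the function $H^*$ is $lr$-Lipschitz in the maximum norm. Since $\mathcal X$ is convex, Lemma 3 applies with $t=1/(2plr)$ and $c_0=e^{-1}$. So Assumption 4 holds with $\lambda\ge(\rho/(plr))^{CD}$. Apply Theorem 2 with $b=1$. ∎

### C.3 Proof of Corollary 1

First work in coordinates in which $\nu$ is isotropic. Let $t=1/(2p)$, and let $Q$ be the centered cube with $\rho=1/(9\sqrt p)$. For $y\in Q$, log-concavity and (F2) give
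$$
f_\nu((1-t)x+ty)\ge f_\nu(x)^{1-t}f_\nu(y)^t\ge c\,f_\nu(x).
$$
By Lemma 3,
$$
\mathbb E_\nu\, g^2\ge p^{-Cj}\|g\|^2\qquad\text{for } g\in\mathcal P_j. \tag{6}
$$
We now verify the assumptions. Inequalities (3) and (6) bound $\lambda$. Fact (F2) and $\mu\le\nu/\gamma$ bound $b$. Fact (F3), together with (6) applied to $H^*-\mathbb E_\nu H^*$, bounds $r$. Altogether,
$$
r,\ \ b^{D},\ \ \lambda^{-1}\ \le\ (Dp/\gamma)^{CD}. \tag{7}
$$

Next we account for the standardization. Inequality (3) with $j=1$, and the bound $\mu\le\nu/\gamma$, give
$$
c\gamma^2I\preceq\operatorname{Cov}_\mu\preceq\gamma^{-1}I,
\qquad
\|\mathbb E_\mu x\|_2\le\gamma^{-1/2}. \tag{8}
$$
By Chebyshev's inequality, the empirical mean and covariance of $(p/\gamma)^C/\delta$ or more samples satisfy (8) up to a factor $2$, with probability at least $1-\delta/2$.

On this event, the algorithm's coordinates differ from the isotropic ones by an affine map that, like its inverse, has coefficients at most $(2/\gamma)^C$. By Lemma 2(ii), the bounds (7) persist in the algorithm's coordinates with a larger $C$. In those coordinates we also have $\mathbb E_\nu\,g^2\le(Dp/\gamma)^{CD}\|g\|^2$ for $g\in\mathcal P_l$.

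Boundary degree is affine invariant, so Assumption 1 holds too. Apply Theorem 2 with accuracy $\alpha(Dp/\gamma)^{-CD}$ and failure probability $\delta/2$. ∎

For the Gaussian statement after Corollary 1, take coordinates in which $\nu=N(0,I)$. Write $\hat H-H^*=-\frac12x^\top Mx+v^\top x$ up to a constant, with $M$ symmetric. Its variance is $\frac12\|M\|_F^2+\|v\|_2^2$. When this is at most $\alpha^2$ and $\alpha$ is small, $\hat H$ defines a Gaussian at KL divergence $O(\alpha^2)$ from $\nu$.

## D Proof of Theorem 3

The argument is a form of the principle that low-degree moments robustly determine a polynomial threshold function (see Diakonikolas et al., 2018).

Let $\gamma^*=\nu(\mathcal X)$, and for a polynomial $g$ let $M_g=\mathcal X\triangle\{g>0\}$. Then
$$
\mathbb E_\nu\, g_+-\gamma^*\,\mathbb E_\mu\, g=\mathbb E_\nu\big[|g|\,\mathbf 1_{M_g}\big]. \tag{9}
$$
Scale $q$ so that $\mathbb E_\mu q=1$. Then (9) gives $\mathbb E_\nu q_+=\gamma^*$. Put
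$$
\Lambda=(mp/\gamma)^{Cm},\qquad \eta=\big(\alpha\gamma/(Cm)\big)^{2m}.
$$

**Algorithm.** Use Corollary 1 to find $\hat\nu$ with $d_{TV}(\hat\nu,\nu)\le(\eta/\Lambda)^C$, and take coordinates in which $\hat\nu=N(0,I)$. Draw $N=(\Lambda/\eta)^C$ fresh samples $x_t\sim\mu$ and $N$ samples $y_t\sim\hat\nu$. Let $\hat q$ solve the linear program
$$
\min_{g\in\mathcal P_m}\ \frac1N\sum_t g(y_t)_+
\quad\text{subject to}\quad
\frac1N\sum_tg(x_t)=1,\qquad\|g\|_1\le\Lambda .
$$

**Analysis.** Monomials of degree at most $m$ have second moment at most $(Cm)^m/\gamma$ under $\mu$, $\nu$ and $\hat\nu$. Hence, with probability at least $0.95$, the two averages are within $\eta$ of $\mathbb E_\nu g_+$ and $\mathbb E_\mu g$, uniformly over $\|g\|_1\le\Lambda$. For the linear average this follows from Chebyshev's inequality. For the average of $g_+$, use symmetrization and contraction, and then Cauchy–Schwarz to replace $\hat\nu$ by $\nu$.

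By (3), (6) and Lemma 2(ii), $\|q\|_1\le\Lambda/2$. So a multiple $(1+O(\eta))q$ is feasible. It follows that
$$
\mathbb E_\nu\,\hat q_+\le\gamma^*+C\eta,\qquad \mathbb E_\mu\,\hat q\ge1-\eta .
$$
By (9), $\mathbb E_\nu[|\hat q|\mathbf 1_{M_{\hat q}}]\le C\eta$. Also $\|\hat q\|_{L^2(\nu)}\ge\gamma^*\mathbb E_\mu\hat q\ge\gamma/2$. Therefore, by (F1),
$$
\nu(M_{\hat q})\le\nu(|\hat q|\le\sqrt\eta)+C\sqrt\eta
\le Cm\big(2\sqrt\eta/\gamma\big)^{1/m}+C\sqrt\eta\le\alpha. \qquad∎
$$

## E Proof of Theorem 4

Constants in this appendix may depend on $\gamma$. We use two published results.

- **Known truncation** (Daskalakis et al., 2018). Given a membership oracle for a set of constant $\nu$-mass, $\tilde O(p^2/\alpha^2)$ samples from $\nu$ restricted to that set suffice to learn $\nu$ to total variation distance $\alpha$. The algorithm runs in polynomial time and succeeds with probability at least $0.99$.
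- **Noise sensitivity** (Klivans et al., 2008, with the surface area bounds of Nazarov and of Ball, 1993). Let $x,x'$ be standard Gaussian vectors with correlation $\sqrt{1-\sigma^2}$. Then $\Pr(x\in\mathcal X,\ x'\notin\mathcal X)$ is at most $C\sigma\sqrt{\log 2s}$ for an intersection of $s$ halfspaces. It is at most $C\sigma p^{1/4}$ for any convex set.

Let $\eta=(\alpha/p)^{C_1}$ for a large constant $C_1$, and let $L=\log(1/\eta)$.

**Step 1: a reference Gaussian.** Let $\nu_0$ be the Gaussian with the empirical mean and covariance of $\mathrm{poly}(p)$ samples. Consider coordinates in which $\nu=N(0,I)$. Besides (8), convexity gives $\operatorname{Cov}_\mu\preceq I$ (Brascamp and Lieb, 1976). Cauchy–Schwarz, applied to $x^\top Mx-\operatorname{tr}M$, gives $\|\mathbb E_\mu xx^\top-I\|_F\le\sqrt{2/\gamma}$.

So, with probability at least $0.99$, the mean of $\nu_0$ has norm at most $C$, and its covariance $\Sigma_0$ satisfies
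$$
cI\preceq\Sigma_0\preceq\tfrac32I,\qquad\|\Sigma_0-I\|_F\le C .
$$
The formula for the $\chi^2$ divergence between Gaussians then gives
$$
\|d\nu_0/d\nu\|_{L^2(\nu)}\le C,\qquad\text{and hence}\qquad\nu_0(A)\le C\nu(A)^{1/2}\ \text{ for all measurable } A. \tag{10}
$$
Conversely, $\log(d\nu/d\nu_0)$ is a quadratic polynomial with bounded $L^2(\nu)$ norm, so it has exponential tails under $\nu$. Thus $\nu(A)\le e^t\nu_0(A)+Ce^{-ct}$ for all $t>0$. Optimizing over $t$,
$$
\nu(A)\le C\,\nu_0(A)^c. \tag{11}
$$
In particular, $\nu_0(\mathcal X)\ge c_1$ for a constant $c_1>0$.

From now on, use coordinates in which $\nu_0=N(0,I)$. The origin is an average of samples, so $0\in\mathcal X$. For a small constant $c_2$, define
$$
(\sigma,\kappa)=
\begin{cases}
\big(c_2/\sqrt{\log(s/\eta)},\ \sqrt{1-\sigma^2}\,\big)&\text{in case 1},\\[2pt]
\big(c_2\,p^{-1/4},\ 1\big)&\text{in case 2}.
\end{cases}
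$$
Let $d(x)=\operatorname{dist}(x,\mathcal X)$ and $\mathcal O=\{d\ge\sigma\}$.

**Step 2: a separating polynomial.** This step is used only in the analysis. Let $z,\zeta$ be independent standard Gaussians in the coordinates that standardize $\nu$. In those coordinates $d$ is $C$-Lipschitz. Put $z_t=z\cos t+\zeta\sin t$ and $\varphi=c\sigma/\sqrt L$.

We use the Maurey–Pisier argument (Pisier, 1986). Write
$$
d(z_\varphi)-d(z)=\int_0^\varphi\langle\nabla d(z_t),\dot z_t\rangle\,dt .
$$
For each $t$, the vector $\dot z_t$ is standard Gaussian and independent of $z_t$. By Jensen's inequality, the integral is subgaussian with variance proxy $C\varphi^2$. Hence
$$
\Pr\big(|d(z_\varphi)-d(z)|\ge\sigma/2\big)\le\eta^4 .
$$
Let $F(z)=\Pr(d(z_\varphi)\ge\sigma/2\mid z)$. Let $F_0$ equal $0$ on $\mathcal X$, equal $1$ on $\mathcal O$, and equal $F$ elsewhere. The last display gives $\|F-F_0\|_{L^2(\nu)}\le\eta^2$.

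The function $F$ is the image of an indicator under the Gaussian noise operator. Its Hermite tail beyond degree $J$ therefore has norm at most $\cos^J\varphi$. With $J=\lceil CL^2/\sigma^2\rceil$, there is thus $h\in\mathcal P_J$ with $\|h-F_0\|_{L^2(\nu)}\le2\eta^2$. By (10) and $\mu\le\nu/\gamma$,
$$
\mathbb E_\mu|h-F_0|+\mathbb E_{\nu_0}|h-F_0|\le C\eta^2. \tag{12}
$$

**Step 3: an outer region.** Draw $N=C(p+1)^J/\eta^2$ samples $x_t\sim\mu$ and $N$ samples $y_t\sim\nu_0$. As in reliable learning (Kalai et al., 2012), we minimize an asymmetric piecewise linear loss:
$$
\hat g\in\operatorname*{arg\,min}_{g\in\mathcal P_J}\ \frac1N\sum_t\big(1-g(y_t)\big)_++\frac1{\eta N}\sum_t|g(x_t)| .
$$
Let $R=\{\hat g\le1/2\}$. Comparing $\hat g$ with $0$ shows that at most a $2\eta$ fraction of the $x_t$ lie outside $R$.

Adding $F_0$ to $\hat g$ leaves the second term unchanged. It lowers the first term by at least half the fraction of the $y_t$ that lie in $R\cap\mathcal O$. By (12) and Markov's inequality, with probability at least $0.99$, replacing $F_0$ by $h$ changes the objective by at most $C\eta$. Since $\hat g+h\in\mathcal P_J$ and $\hat g$ is optimal, that fraction is at most $C\eta$.

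The sets $\{g\le1/2\}$, and their intersections with the fixed set $\mathcal O$, form classes of VC dimension at most $(p+1)^J$. So, with probability at least $0.98$,
$$
\mu(R^c)\le C\eta,\qquad\nu_0(R\cap\mathcal O)\le C\eta. \tag{13}
$$

**Step 4: an inner region.** Let $x$ and $\xi$ be independent with law $\nu_0$, and put $x'=\kappa x+\sigma\xi$. We need three properties.

(a) *For every measurable $A$, $\Pr(x'\in A)\le C\nu_0(A)^{1/2}$.* In case 1, $x'\sim\nu_0$. In case 2, the law of $x'$ has $\chi^2$ divergence $O(p\sigma^4)=O(c_2^4)$ from $\nu_0$.

(b) *$\Pr(x\in\mathcal X,\ x'\notin\mathcal X)\le Cc_2$.* In case 1, this is the noise sensitivity bound. In case 2, apply that bound to $x$ and $x''=x'/\sqrt{1+\sigma^2}$. Since $\mathcal X$ is convex and contains $0$, the event $x'\in\mathcal X$ implies $x''\in\mathcal X$. So $\Pr(x''\in\mathcal X,\ x'\notin\mathcal X)$ is at most the total variation distance between the laws of $x'$ and $x''$, which is $O(c_2^2)$.

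(c) *Outside a set of $\nu_0$-mass at most $\eta$, every $x\notin\mathcal X$ satisfies $\Pr(x'\in\mathcal O\mid x)\ge0.022$.* In case 2, take a unit vector $v$ that separates $x$ from $\mathcal X$. Then $x'\in\mathcal O$ whenever $\langle v,\xi\rangle\ge2$, which has probability above $0.022$.

In case 1, write the constraints as $\langle v_j,x\rangle\le b_j$, with unit $v_j$ and $b_j\ge0$. The constraints with $b_j>1/\sigma$ are violated on a set of mass at most $se^{-1/(2\sigma^2)}\le\eta$. If $x$ violates any other constraint, then $\kappa\langle v_j,x\rangle\ge b_j-\sigma$. So $\langle v_j,\xi\rangle\ge2$ again implies $x'\in\mathcal O$.

Now draw $\xi_1,\dots,\xi_T\sim\nu_0$, with $T=\lceil CL\rceil$, and define
$$
R'=\{x:\ \kappa x+\sigma\xi_t\in R\text{ for at least }0.99\,T\text{ indices }t\}.
$$
Fix $x$ as in (c). By Hoeffding's inequality, except with probability $\eta$, at least $0.02\,T$ of the perturbed points lie in $\mathcal O$. If also $x\in R'$, then at least $0.01\,T$ of them lie in $R\cap\mathcal O$. Markov's inequality, (a) and (13) give
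$$
\mathbb E_\xi\,\nu_0(R'\setminus\mathcal X)\le2\eta+100\Pr(x'\in R\cap\mathcal O)\le C\eta^{1/2}.
$$
Similarly, by (a), (b), (10) and (13),
$$
\mathbb E_\xi\,\nu_0(\mathcal X\setminus R')\le100\Pr(x\in\mathcal X,\ x'\notin R)\le Cc_2+C\eta^{1/4}\le c_1/200,
$$
once $c_2$ is small and $C_1$ is large. Apply Markov's inequality, and transfer to $\nu$ by (10) and (11). With probability at least $0.98$,
$$
\nu(R'\cap\mathcal X)\ge c,\qquad\nu(R'\setminus\mathcal X)\le C\eta^c .
$$

**Step 5: estimation.** Draw fresh samples from $\mu$ and keep those in $R'$. Each is kept with probability at least $c$. The kept samples have law $\nu(\cdot\mid R'\cap\mathcal X)$, which is within total variation distance $C\eta^c$ of $\nu(\cdot\mid R')$.

For large $C_1$, the joint law of $\tilde O(p^2/\alpha^2)$ kept samples is therefore within $0.01$ of that of samples from $\nu(\cdot\mid R')$. We can test membership in $R'$, so the algorithm for known truncation applies.

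The failure probabilities sum to less than $0.1$. The running time is $p^{O(J)}$ with $J=O(L^2/\sigma^2)$, which gives both stated bounds. ∎

## F Proof of Theorem 5

We use the hidden-direction method of Diakonikolas et al. (2017), which Diakonikolas et al. (2024) applied to truncation. Here we need the number of removed intervals to stay fixed as $\alpha\to0$, and every nonconstant Hermite coefficient to be $O(\alpha)$. Constants may depend on $m$.

**One dimension.** Write $m=2j+2$ and $\epsilon=2\alpha$. Let $\phi$ be the standard normal density, and let $h_a$ be the orthonormal Hermite polynomials. Let $z_0<\dots<z_j$ and $\omega_i>0$ be the nodes and weights of Gauss–Hermite quadrature, which is exact up to degree $2j+1$. Put $K=1+\max_i|z_i|$.

We look for $t_0,\dots,t_j$ such that, for $0\le a\le j$,
$$
\int h_a(z)\,\phi(z-\epsilon)\,dz-\sum_{i=0}^j\int_{z_i}^{z_i+t_i}h_a(z)\,\phi(z-\epsilon)\,dz=(1-K\epsilon)\,\mathbf 1_{a=0}. \tag{14}
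$$
At $\epsilon=0$, the choice $t=0$ solves (14). The Jacobian in $t$ at that point is $-(h_a(z_i)\phi(z_i))_{a,i}$, which is invertible. The implicit function theorem gives a smooth solution $t(\epsilon)$, and its derivative satisfies
$$
\sum_ih_a(z_i)\,\phi(z_i)\,t_i'(0)=K\,\mathbf 1_{a=0}+\mathbf 1_{a=1}.
$$
By quadrature, the solution of this system is $\phi(z_i)t_i'(0)=\omega_i(K+z_i)>0$. So for small $\epsilon>0$, the intervals $[z_i,z_i+t_i]$ are disjoint and have positive length. Their complement is $\{q>0\}$, where $q(z)=\prod_i(z-z_i)(z-z_i-t_i)$ has degree $m$.

Truncate $N(\epsilon,1)$ to this set, which has mass $1-K\epsilon\ge1/2$. Let $c_a$ be the mean of $h_a$ under the truncated law. By (14), $c_1=\dots=c_j=0$.

The mean of $h_a$ under $N(\epsilon,1)$ is $\epsilon^a/\sqrt{a!}$. Together with Cramér's inequality $|h_a(z)|\le2e^{z^2/4}$, this gives
$$
|c_a|\le2\big(\epsilon^a/\sqrt{a!}+CK\epsilon\big)\le C\epsilon\qquad\text{for all }a\ge1 .
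$$
Moreover, $\sum_{a\ge1}c_a^2\le e^{\epsilon^2}(1-K\epsilon)^{-2}-1\le1$ for small $\epsilon$.

**High dimension.** Choose a set $V$ of at least $e^{c\sqrt p}$ unit vectors whose pairwise inner products are at most $p^{-1/4}$ in absolute value. Random unit vectors have this property.

For $v\in V$, let $P_v$ be $N(\epsilon v,I)$ truncated to $\{q(\langle v,x\rangle)>0\}$. Let $P_0=N(0,I)$, and put
$$
G_v=\frac{dP_v}{dP_0}-1=\sum_{a>j}c_a\,h_a(\langle v,x\rangle).
$$
Then $\mathbb E_{P_0}G_v^2\le1$. For $v\ne v'$,
$$
\big|\mathbb E_{P_0}G_vG_{v'}\big|
=\Big|\sum_{a>j}c_a^2\langle v,v'\rangle^a\Big|
\le C\epsilon^2p^{-m/8}\le\tau^2/2 .
$$
Suppose a query $g$ satisfies $|\mathbb E_{P_0}\,gG_v|>\tau$ for $M$ vectors $v$. Sum the corresponding $G_v$ with suitable signs and apply Cauchy–Schwarz. This gives $M^2\tau^2\le M+M^2\tau^2/2$, so $M\le2/\tau^2$.

Let the oracle return $\mathbb E_{P_0}g$ whenever this is a valid answer, and fix the algorithm's random bits. If the algorithm makes $Q$ queries, it has the same transcript, and hence the same output, for all but $2Q/\tau^2$ of the $P_v$.

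The means $\epsilon v$ are pairwise more than $2\alpha$ apart, so this common output is correct for at most one of them. For a uniformly random $v\in V$, the success probability is therefore at most $(1+2Q/\tau^2)/|V|$. Success probability $1/2$ forces $Q\ge\tau^2(|V|-2)/4$, which proves the theorem after adjusting $c$. ∎
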